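# CERTIFIED JOINT DESCENT: TRAINING AND TUNING WITH CORRUPTED ORACLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joint training and tuning minimizes $f(x,y)$ using gradients in the weights $x$ and only function values in the $n_y$ hyperparameters $y$. For smooth, strongly convex $f$ with condition number $\kappa$, Accelerated Joint Descent needs about $n_y\sqrt\kappa\log(1/\epsilon)$ oracle calls, provided that every answer is correct. We remove this proviso. An adaptive adversary may replace $C$ answers of either kind by arbitrary ones, at times of its choosing, while the other answers are exact. We give a deterministic algorithm that is not told $C$ and reaches error $\epsilon$ after $2^{O(\sqrt{\log 2\kappa})}\,(n_y\sqrt\kappa\log(1/\epsilon)+C)$ calls. For any fixed $\delta>0$, a second setting of the algorithm keeps the rate $O_\delta(n_y\sqrt\kappa\log(1/\epsilon))$ when a fraction of order $\kappa^{-\delta}$ of the answers is corrupted. A third tolerates a constant fraction, depending only on $\delta$, at the cost of a factor $\kappa^\delta$. For $\kappa\le n_y^2$ and constant relative accuracy, the first bound is optimal among deterministic algorithms up to a factor $\kappa^{o(1)}$.

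## 1 INTRODUCTION

Tuning a model takes many evaluations, and some of them go wrong: a worker fails silently, a number overflows, or a stale checkpoint is scored. Such errors need not be small, unbiased or independent, and they often come in bursts. The convergence theory of joint training and tuning does not allow for them.

With correct answers, much is known. The Joint Descent paper (Anonymous) mixes partial gradients with the random differences of Nesterov & Spokoiny (2017). Its main result, Theorem 4 there, bounds the expected error after $k$ steps by $(1-\gamma)^k\xi_0$ plus a smoothing error, with $1/\gamma=O(n_y\sqrt\kappa)$. Kovalev et al. (2022) separate the gradient complexities of the two blocks. Charging $n_y$ values for each gradient in $y$ turns their bound into $O((\sqrt\kappa+n_y\sqrt{\kappa_y})\log(1/\epsilon))$, where $\kappa_y\le\kappa$ is the condition number in $y$. Gladin et al. (2021) use cutting planes when one block is small, and Yue et al. (2023) exploit decaying Hessian spectra. Dorn et al. (2026) prove that $\Omega(n_y\min\{n_y,\sqrt\kappa\})$ values are necessary. So for $\kappa\le n_y^2$ the worst-case factor $n_y\sqrt\kappa$ cannot be lowered, and we ask whether it can be obtained from a weaker oracle.

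Acceleration is sensitive to oracle errors even when they are small (Devolder et al., 2014). Arbitrary errors have mostly been treated in other models. Robust gradient estimation assumes that most of each batch is clean (Prasad et al., 2020), and fault-tolerant linear solvers assume that selected steps are reliable (Hoemmen & Heroux, 2011). A total budget of corruptions is standard in search with lies (Rivest et al., 1980), bandits (Lykouris et al., 2018) and online convex optimization (van Erven et al., 2021), but those results do not give accelerated linear rates.

The direct repairs are expensive. Repeating each query $2C+1$ times multiplies the complexity by that factor. Encoding each gradient with a real error-correcting code (Candès & Tao, 2005) lowers the cost to $O((n_y+C)\sqrt\kappa\log(1/\epsilon))$. This still charges the whole budget at every step, since the adversary may spend all of it on any one gradient.

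### 1.1 Our setup

We minimize a smooth, strongly convex $f$ over $z=(x,y)\in\mathbb R^{n_x}\times\mathbb R^{n_y}$, with $n_y\ge1$. As in Joint Descent, a call asks for one of the following at a point of our choice:

1. the partial gradient $\nabla_xf(x,y)$;
2. the value $f(x,y)$.

An adversary who knows $f$, the algorithm and all queries so far may replace the answer by any vector or number. Let $C_k$ be the number of replaced answers among the first $k$ calls. The algorithm knows neither $C_k$ nor which answers were replaced, and no call is protected. Uncorrupted answers and internal arithmetic are exact.

### 1.2 Our contributions

We show that the costs of optimization and corruption nearly add.

**Theorem 1 (Informal version of Theorem 7).** *Let $f$ be smooth and strongly convex, and fix an integer $L\ge1$. Against every adversary, the point $z_k$ held by Certified Joint Descent (Algorithm 2) after $k$ calls satisfies*
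$$f(z_k)-f(z^*)\le(1-\gamma)^{\,k-\Gamma C_k}\,\xi_0,$$
*where $1/\gamma\le2^{O(L)}(\sqrt\kappa+n_y\sqrt{\kappa_y})$, $\Gamma=O(\kappa^{1/(2L)})$, and $\xi_0$ depends on the initialization.*

With $L=1$ and no corruption, this recovers the rate of Joint Descent and the sharper rate that follows from Kovalev et al. The new part is that a wrong answer costs only $\Gamma$ calls, whatever its size and timing. The number $\Gamma$ is independent of both dimensions and of the accuracy. To our knowledge, no earlier method combines an accelerated rate with a nearly additive cost of corruption in this model, even with full gradients.

The main idea is that a regularized subproblem may take many steps to solve, yet one gradient suffices to check its solution. We arrange acceleration as a tree of such subproblems and check each with redundancy proportional to its cost.

The components have known sources. We use $\ell_1$ decoding (Candès & Tao, 2005; Dwork et al., 2007), the accelerated proximal scheme of Monteiro & Svaiter (2013), and recursive regularization for small gradients (Allen-Zhu, 2018; Lan et al., 2023). Checking and redoing work on several time scales comes from interactive coding (Schulman, 1992). Our outer loop is modeled on backtracking in noisy search (Feige et al., 1994).

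## 2 PRELIMINARIES

Throughout, $\|\cdot\|$ is the Euclidean norm and $z^*$ is the minimizer of $f$. All proofs are in Appendix A.

**Definition 2.** *We call $f$ admissible if it is $\alpha$-strongly convex and $\beta$-smooth, and $f(x,\cdot)$ is $\beta_y$-smooth for each $x$, for known constants $0<\alpha\le\beta_y\le\beta$. We write $\kappa=\beta/\alpha$ and $\kappa_y=\beta_y/\alpha$.*

One can always take $\beta_y=\beta$, so this adds no assumption to those of Joint Descent.

### 2.1 Redundant gradient estimates

We use a theorem of Kashin (1977). There is a universal $c_0\in(0,1]$ such that, for each integer $M\ge2n_y$, some matrix $A\in\mathbb R^{M\times n_y}$ satisfies
$$A^\top A=I,\qquad \|Av\|_1\ge c_0\sqrt M\,\|v\|\quad\text{for all }v.$$
Fix one such matrix for each $M$, denote its rows by $a_i$, and put $\theta=c_0^2/16$.

A *training probe* of size $M$ at $(x,y)$ asks for $\nabla_xf(x,y)$ a total of $M$ times and returns the most frequent answer.

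A *joint probe* of size $M\ge2n_y$ and accuracy $\tau$ does the same and also estimates $\nabla_yf$. With $\eta=c_0\tau/(2\beta_y\sqrt{n_y})$, it forms
$$b_i=\|a_i\|\,\frac{f(x,\,y+\eta a_i/\|a_i\|)-f(x,y)}{\eta},$$
asking for both values afresh for each $i$. If $a_i=0$, it sets $b_i=0$. Its estimate is a minimizer of $\|b-Av\|_1$, which is a linear program. Ties are broken by a fixed rule.

Either probe uses at most $3M$ calls. We call it *spoiled* if more than $\theta M$ of them are corrupted.

**Lemma 3.** *An unspoiled training probe returns $\nabla_xf(x,y)$ exactly. An unspoiled joint probe returns $\nabla f(x,y)$ with error at most $\tau$.*

## 3 CONVERGENCE RATES UNDER CORRUPTION

### 3.1 Checking a subproblem

We start with an informal calculation. Suppose a subproblem costs $W$ calls, and we check its solution by a probe of size about $W$. To have a wrong solution accepted, the adversary must corrupt $\Omega(W)$ answers. That may ruin a parent computation made of $K$ such subproblems, but the parent has its own check and can be redone. The adversary has then paid $\Omega(W)$ to waste $O(KW)$ calls. This ratio does not grow with the depth of the tree. A tree of depth $L$ needs only $K\approx\kappa^{1/(2L)}$.

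A *joint subproblem of strength* $\mu\ge\alpha$ is a function
$$\Phi(z)=f(z)+\tfrac{\mu-\alpha}2\|z\|^2+(\text{a known affine function}).$$
A *training subproblem* is the restriction of such a function to a fixed $y$. Both are $\mu$-strongly convex and $(\beta+\mu)$-smooth. We write $u$ for the variable and $u^\circ$ for the minimizer. Adding $\frac\lambda2\|u-w\|^2$ gives a subproblem of the same type and strength $\mu+\lambda$. A probe of the matching type estimates $\nabla\Phi$, since the added terms are known.

The algorithm has levels $\ell=0,1,\dots$, specified in Section 3.2. Level $\ell$ has a type, a strength $\mu_\ell$, and a proposal rule that calls level $\ell-1$ at most $K_\ell$ times. All its probes have size $M_\ell$, and it uses a tolerance $e_\ell$, where
$$M_0=1,\qquad M_\ell=2K_\ell M_{\ell-1},\qquad e_\ell=4\tau M_\ell. \tag{1}$$

> **Algorithm 1: $\mathrm{Solve}_\ell(\Phi,w)$**
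>
> **Input:** subproblem $\Phi$ with the type and strength of level $\ell$, starting point $w$
>
> **repeat**
> - Proposal: compute $u$ from $(\Phi,w)$ by the rule of level $\ell$.
> - Check: obtain an estimate $p$ of $\nabla\Phi(u)$ from a probe of size $M_\ell$.
>
> **until** $\|p\|\le\frac{\mu_\ell}4\|u-w\|+e_\ell$
>
> **return** $(u,p)$

One pass through the loop is an *attempt*, which is either accepted or rejected. A completed run of $\mathrm{Solve}_\ell$ is *sound* if its last check is unspoiled. Soundness requires nothing of the earlier work in that run.

**Lemma 4.** *The output of a sound run of $\mathrm{Solve}_\ell(\Phi,w)$ satisfies*
$$\|\nabla\Phi(u)\|\le\tfrac{\mu_\ell}3\|w-u^\circ\|+3e_\ell. \tag{2}$$
*Conversely, an unspoiled check accepts every proposal with*
$$\|\nabla\Phi(u)\|\le\tfrac{\mu_\ell}5\|w-u^\circ\|+\tfrac12e_\ell. \tag{3}$$

### 3.2 Acceleration with nested checks

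Let $\Psi$ be a subproblem with the type of level $\ell-1$ and strength $\nu\le\mu_{\ell-1}/4$. Put
$$\lambda=\mu_{\ell-1}-\nu,\qquad s_i=\frac{i}{2\lambda},\qquad S_i=\frac{i(i+1)}{4\lambda},\qquad t=\left\lceil128\sqrt{\lambda/\nu}\right\rceil.$$
The routine $\mathrm{Acc}(\Psi,u_0)$ sets $v_0=u_0$, performs the following steps for $i=1,\dots,t$, and returns $u_t$:
$$\begin{aligned}
w_i&=(S_{i-1}u_{i-1}+s_iv_{i-1})/S_i,\\
(u_i,p_i')&=\mathrm{Solve}_{\ell-1}\big(\Psi+\tfrac\lambda2\|\cdot-w_i\|^2,\ w_i\big),\\
p_i&=p_i'-\lambda(u_i-w_i),\qquad v_i=v_{i-1}-s_ip_i.
\end{aligned}$$

There are four proposal rules. In each, $\mu=\mu_\ell$.

**Base rule.** This is a training level with $\mu\ge\beta$. Starting from $w$, take four steps $u\leftarrow u-p/(2\mu)$, where $p$ is a probed gradient of $\Phi$ at $u$. Propose the result.

**Acceleration rule with parameter $m\ge1$.** The level below has the same type and strength $4^m\mu$, and $K_\ell=1200\cdot2^m$. Put $\nu_j=4^j\mu$, $\Phi_0=\Phi$ and $q_0=w$. For $j=0,\dots,m-1$, set
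$$q_{j+1}=\mathrm{Acc}(\Phi_j,q_j),\qquad\Phi_{j+1}=\Phi_j+\tfrac{3\nu_j}2\|\cdot-q_{j+1}\|^2.$$
Then $\Phi_j$ has strength $\nu_j$. Propose the point returned by $\mathrm{Solve}_{\ell-1}(\Phi_m,q_m)$.

**Copy rule.** The level below has the same type and strength, and $K_\ell=1$. Propose the point returned by $\mathrm{Solve}_{\ell-1}(\Phi,w)$. This rule enlarges the checks gradually, so that a cheap lie about training cannot waste an expensive tuning step.

**Tuning rule.** This is a joint level with $\mu\ge\beta_y$, above a training level of the same strength, and $K_\ell=44$. Write $w=(\bar x,y_0)$. For $j=0,\dots,6$:

- Obtain $x_j$ by six successive runs of $\mathrm{Solve}_{\ell-1}$ on $\Phi(\cdot,y_j)$. The first starts at $\bar x$, and each later one starts at the preceding output.
- If $j<6$, probe $\nabla\Phi(x_j,y_j)$ and use the $y$-component $p^y$ to set $y_{j+1}=y_j-p^y/(2\mu)$.

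Propose $(x_6,y_6)$.

**Lemma 5.** *An attempt at level $\ell$ makes at most seven probes of its own and, for $\ell\ge1$, at most $K_\ell$ runs of $\mathrm{Solve}_{\ell-1}$. If these probes are unspoiled and these runs are sound, the attempt is accepted.*

Given an integer $L\ge1$, let
$$m_y=\max\{1,\lceil L^{-1}\log_4\kappa_y\rceil\},\qquad m_x=\max\{1,\lceil L^{-1}\log_4(\kappa/\kappa_y)\rceil\}.$$
From bottom to top, the levels are:

1. one base level of strength $4^{L(m_x+m_y)}\alpha\ge\beta$;
2. $L$ acceleration levels of training type with parameter $m_x$;
3. as few copy levels as are needed to reach a probe size of at least $2n_y$;
4. one tuning level, whose strength is $4^{Lm_y}\alpha\ge\beta_y$;
5. $L$ acceleration levels of joint type with parameter $m_y$.

The top level has strength $\alpha$, so it accepts $f$ itself as input. Let $M$ be its probe size and let $K=\max_\ell K_\ell$. Since $2^{m_y}\le2\kappa_y^{1/(2L)}$ and $2^{m_x}\le2(\kappa/\kappa_y)^{1/(2L)}$, equation (1) gives
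$$M\le88\cdot4800^L\sqrt{\kappa_y}\,\Big(4800^L\sqrt{\kappa/\kappa_y}+4n_y\Big),\qquad K\le2400\,\kappa^{1/(2L)}. \tag{4}$$

**Lemma 6.** *Suppose a run of the top level, finished or not, has received $C$ corrupted answers. Then it has made at most $42M+84KC/\theta$ calls.*

### 3.3 Linear convergence

The adversary can also spoil a check at the top level. We limit the damage with a trust radius that can both shrink and grow.

> **Algorithm 2: Certified Joint Descent (CJD)**
>
> **Input:** constants $\alpha,\beta,\beta_y$, depth $L$, initial point $z_0$, any radius $R_0>0$
>
> Set $(z,R)=(z_0,R_0)$.
>
> **loop**
> - Set $\tau=\alpha R/(1200M)$.
> - Let $z'$ be the point returned by the top level on input $(f,z)$.
> - If $\|z'-z\|\le R$, set $(z,R)\leftarrow(z',R/2)$. Otherwise set $R\leftarrow2R$.

The algorithm can be stopped at any time. Let $z_k$ be the value of $z$ after $k$ oracle calls.

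**Theorem 7.** *There is a universal constant $c\ge2$ with the following property. Let $f$ be admissible and let $L\ge1$ be an integer. For every adversary and every $k$, Algorithm 2 satisfies*
$$f(z_k)-f(z^*)\le4^{-(k-\Gamma C_k)/W}\,\xi_0,\qquad \xi_0=\beta\max\Big\{R_0,\frac{9\|z_0-z^*\|^2}{R_0}\Big\}^2,$$
*where*
$$W=42M\le c^L\big(\sqrt\kappa+n_y\sqrt{\kappa_y}\big),\qquad\Gamma=\frac{84K+252}{\theta}\le c\,\kappa^{1/(2L)}.$$

If $R_0\ge\|z_0-z^*\|$, then $\xi_0\le81\beta R_0^2$. Three choices of $L$ give the bounds in the abstract.

**Corollary 8.** *Let $f$ be admissible, let $\delta\in(0,1)$, and put $N=(\sqrt\kappa+n_y\sqrt{\kappa_y})\log_2(2+\xi_0/\epsilon)$. In each case below there is a choice of $L$, depending only on $\kappa$ and $\delta$, for which $f(z_k)-f(z^*)\le\epsilon$:*

- *(a) $k\ge2^{c_1\sqrt{\log_2 2\kappa}}\,(N+C_k)$, where $c_1$ is a universal constant;*
- *(b) $k\ge2c^{\lceil1/(2\delta)\rceil}N$ and $C_k/k\le\kappa^{-\delta}/(2c)$;*
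- *(c) $k\ge2c\,\kappa^\delta N$ and $C_k/k\le\frac12c^{-1-1/(2\delta)}$.*

These conditions restrict only the total number of corruptions. All of them may fall in one burst, including a burst at the very end.

## 4 OPTIMALITY AND LIMITATIONS

Known lower bounds and a two-point argument give the following.

**Proposition 9.** *There is a universal $c_2>0$ such that the following holds when $n_x\ge\sqrt\kappa/c_2$ and $\epsilon\le c_2\alpha R_0^2$. Suppose a deterministic algorithm reaches error $\epsilon$ after $k$ calls, for every admissible $f$ with $\|z_0-z^*\|\le R_0$ and every adversary with $C_k\le C$. Then*
$$k\ge c_2\big(\sqrt\kappa+n_y\min\{n_y,\sqrt{\kappa_y}\}+C\big).$$
*The last two terms do not need the condition on $n_x$.*

So when $\kappa_y\le n_y^2$, $n_x$ is large and $\epsilon=c_2\alpha R_0^2$, Corollary 8(a) determines the deterministic complexity up to a factor $2^{O(\sqrt{\log2\kappa})}$. We do not know whether that factor can be removed, which would give $O(N+C)$. We make no optimality claim for $\kappa_y>n_y^2$.

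Our constants are large and have not been optimized, and we report no experiments. The difference step $\eta$ shrinks with $R$, so the theorem does not cover additional noise in the uncorrupted answers.

## REFERENCES

Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

Anonymous. Joint Descent: Training and tuning simultaneously. Manuscript under review.

E. Candès and T. Tao. Decoding by linear programming. *IEEE Transactions on Information Theory*, 2005.

O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.

Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

C. Dwork, F. McSherry, and K. Talwar. The price of privacy and the limits of LP decoding. *STOC*, 2007.

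U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov, and M. Alkousa. Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434, 2021.

M. Hoemmen and M. Heroux. Fault-tolerant iterative methods via selective reliability. Technical report, Sandia National Laboratories, 2011.

B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR*, 1977.

D. Kovalev, A. Gasnikov, and G. Malinovsky. An optimal algorithm for strongly convex min-min optimization. arXiv:2212.14439, 2022.

G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv preprint, 2023.

T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.

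R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 2013.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 2017.

A. Prasad, A. Suggala, S. Balakrishnan, and P. Ravikumar. Robust estimation via robust gradient estimation. *Journal of the Royal Statistical Society B*, 2020.

R. Rivest, A. Meyer, D. Kleitman, K. Winklmann, and J. Spencer. Coping with errors in binary search procedures. *Journal of Computer and System Sciences*, 1980.

L. Schulman. Communication on noisy channels: A coding theorem for computation. *FOCS*, 1992.

T. van Erven, S. Sachs, W. Koolen, and W. Kotłowski. Robust online convex optimization in the presence of outliers. *COLT*, 2021.

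P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023.

## A PROOFS

We use two standard facts about a differentiable, $\mu$-strongly convex function $\Phi$. First,
$$\mu\|u-u^\circ\|\le\|\nabla\Phi(u)\|,\qquad \Phi(u)-\Phi(u^\circ)\le\|\nabla\Phi(u)\|^2/(2\mu). \tag{5}$$
Second, if $\Phi$ is also $2\mu$-smooth, then the map $u\mapsto u-\nabla\Phi(u)/(2\mu)$ is $\frac12$-Lipschitz.

### A.1 Proof of Lemma 3

Since $\theta<1/2$, the true $x$-gradient is a strict majority of the $M$ answers.

Let $g=\nabla_yf(x,y)$ and let $\hat g$ be its estimate. A corrupted call affects at most one $b_i$. Hence $b=Ag+s+r$, where $s$ is supported on a set $T$ with $|T|\le\theta M$, and $|r_i|\le\beta_y\eta\|a_i\|/2$ by smoothness. Since $\sum_i\|a_i\|^2=n_y$, we have $2\|r\|_1\le\beta_y\eta\sqrt{Mn_y}$.

Put $h=A(\hat g-g)$. Optimality of $\hat g$ gives $\|s+r-h\|_1\le\|s+r\|_1$, and therefore
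$$\|s\|_1+\|h\|_1-2\|h_T\|_1\le\|s-h\|_1\le\|s\|_1+2\|r\|_1.$$
We also have
$$\|h\|_1\ge c_0\sqrt M\|\hat g-g\|,\qquad \|h_T\|_1\le\sqrt{\theta M}\,\|h\|=\tfrac{c_0}4\sqrt M\|\hat g-g\|.$$
Together these give $\|\hat g-g\|\le2\beta_y\eta\sqrt{n_y}/c_0=\tau$. ∎

### A.2 Proof of Lemma 4

Write $g=\|\nabla\Phi(u)\|$ and $\mu=\mu_\ell$, and note that $\tau\le e_\ell/4$.

In a sound run, the test and (5) give
$$g\le\tfrac\mu4\|u-w\|+2e_\ell\le\tfrac g4+\tfrac\mu4\|w-u^\circ\|+2e_\ell,$$
which implies (2).

If (3) holds, then (5) gives $g\le\frac\mu5\|u-w\|+\frac g5+\frac12e_\ell$, so $g\le\frac\mu4\|u-w\|+\frac58e_\ell$. An unspoiled check has $\|p\|\le g+\tau$ and therefore passes the test. ∎

### A.3 The routine Acc

**Lemma 10.** *Let $u^\circ$ minimize $\Psi$ and let $e=e_{\ell-1}$. If all runs of $\mathrm{Solve}_{\ell-1}$ in $\mathrm{Acc}(\Psi,u_0)$ are sound, then*
$$\|u_t-u^\circ\|\le\tfrac1{64}\|u_0-u^\circ\|+195e/\nu.$$

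*Proof.* Put $d_i=w_i-u_i$. Soundness, the test and $\mu_{\ell-1}\le2\lambda$ give
$$\|p_i-\nabla\Psi(u_i)\|\le e,\qquad\|p_i-\lambda d_i\|\le\tfrac\lambda2\|d_i\|+e.$$
The second inequality implies $\|p_i-\lambda d_i\|^2\le\frac{\lambda^2}2\|d_i\|^2+2e^2$. Expanding the square,
$$\langle p_i,d_i\rangle\ge\frac{\|p_i\|^2}{2\lambda}+\frac\lambda4\|d_i\|^2-\frac{e^2}\lambda. \tag{6}$$

Define $E_i=S_i(\Psi(u_i)-\Psi(u^\circ))+\frac12\|v_i-u^\circ\|^2$. Note that $S_i=S_{i-1}+s_i$ and $s_i^2\le S_i/\lambda\le2s_i^2$. By convexity and the definition of $w_i$,
$$S_i\Psi(u_i)-S_{i-1}\Psi(u_{i-1})-s_i\Psi(u^\circ)\le\langle\nabla\Psi(u_i),\,-S_id_i+s_i(v_{i-1}-u^\circ)\rangle.$$
Add the change in $\frac12\|v_i-u^\circ\|^2$, replace $\nabla\Psi(u_i)$ by $p_i$, and apply (6):
$$\begin{aligned}
E_i-E_{i-1}&\le-S_i\langle p_i,d_i\rangle+\tfrac12s_i^2\|p_i\|^2+eS_i\|d_i\|+es_i\|v_{i-1}-u^\circ\|\\
&\le S_i\Big(e\|d_i\|-\tfrac\lambda4\|d_i\|^2+\tfrac{e^2}\lambda\Big)+es_i\sqrt{2E_{i-1}}\\
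&\le4s_i^2e^2+es_i\sqrt{2E_{i-1}}.
\end{aligned}$$
The last line uses $e\|d_i\|-\frac\lambda4\|d_i\|^2\le e^2/\lambda$. It follows that $\sqrt{2E_i}\le\sqrt{2E_{i-1}}+3s_ie$. Summing and using strong convexity,
$$\sqrt{\nu S_t}\,\|u_t-u^\circ\|\le\sqrt{2E_t}\le\|u_0-u^\circ\|+3S_te.$$
Since $\lambda\ge\nu$, the choice of $t$ gives $64^2\le\nu S_t\le129\cdot130/4\le65^2$. The claim follows. ∎

### A.4 Proof of Lemma 5

Including the check, the base rule uses five probes, the tuning rule uses seven, and the other rules use one. The copy rule makes one run at the level below, and the tuning rule makes 42. The acceleration rule makes at most $1+129\sum_{j<m}2^{m-j}\le K_\ell$.

Now assume that the probes are unspoiled and the runs are sound. Write $\mu=\mu_\ell$ and $D=\|w-u^\circ\|$. For $\ell\ge1$ write $e=e_{\ell-1}$, so that $e_\ell/2=K_\ell e$.

**Copy rule.** The new estimate differs by at most $2\tau$ from one that passed the test at level $\ell-1$. Since $e+2\tau\le2e=e_\ell$, it passes at level $\ell$.

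For the other rules, it suffices by Lemma 4 to prove (3).

**Base rule.** The function $\Phi$ is $2\mu$-smooth and the probed gradients are exact. Four steps reduce the distance to $u^\circ$ to at most $D/16$. Hence $\|\nabla\Phi(u)\|\le\mu D/8$.

**Acceleration rule.** Let $q_j^\circ$ minimize $\Phi_j$, and put $H_j=\|q_{j+1}-q_j^\circ\|$ and $h_j=\nu_jH_j$. Adding the inequalities $\Phi_{j+1}(q_{j+1}^\circ)\le\Phi_{j+1}(q_j^\circ)$ and $\Phi_j(q_j^\circ)\le\Phi_j(q_{j+1}^\circ)$ gives
$$\|q_{j+1}-q_{j+1}^\circ\|\le H_j. \tag{7}$$
By Lemma 10, $h_0\le\mu D/64+195e$, and $h_j\le h_{j-1}/16+195e$ for $j\ge1$. Therefore
$$\sum_{j<m}h_j\le\mu D/60+208me. \tag{8}$$

Let $u$ be the proposal and put $g=\|\nabla\Phi_m(u)\|$. By (2) and (7), $g\le\frac43h_{m-1}+3e$. By (5) and (7),
$$\|u-q_m\|\le g/\nu_m+H_{m-1},\qquad\|q_{i+1}-q_i\|\le H_i+H_{i-1}\quad(1\le i<m).$$
Thus $\|u-q_{j+1}\|\le g/\nu_m+2\sum_{i=j}^{m-1}H_i$. We also have
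$$\nabla\Phi(u)=\nabla\Phi_m(u)-\sum_{j<m}3\nu_j(u-q_{j+1}),\qquad \sum_{j\le i}3\nu_j\le4\nu_i.$$
Combining these with (8),
$$\|\nabla\Phi(u)\|\le2g+8\sum_{i<m}h_i\le11\sum_{i<m}h_i+6e\le\tfrac{11}{60}\mu D+2300me.$$
Since $K_\ell=1200\cdot2^m\ge2400m$, this proves (3).

**Tuning rule.** Write $u^\circ=(x^\circ,y^\circ)$. Let $x(y)$ minimize $\Phi(\cdot,y)$ and put $G(y)=\Phi(x(y),y)$. Partial minimization preserves $\mu$-strong convexity. Since $\Phi(x,\cdot)$ is $2\mu$-smooth,
$$G(y')\le\Phi(x(y),y')\le G(y)+\langle\nabla_y\Phi(x(y),y),y'-y\rangle+\mu\|y'-y\|^2.$$
So $G$ is $2\mu$-smooth and $\nabla G(y)=\nabla_y\Phi(x(y),y)$. Moreover,
$$\tfrac\mu2\big(\|x(y)-x^\circ\|^2+\|y-y^\circ\|^2\big)\le G(y)-G(y^\circ)\le\mu\|y-y^\circ\|^2,$$
so $\|x(y)-x^\circ\|\le\|y-y^\circ\|$.

For fixed $y$, the convex function $(x',y')\mapsto\Phi(x',y')-\langle\nabla G(y),y'\rangle$ is minimized at $(x(y),y)$. A gradient step in $y'$ from $(x,y)$, with step size $1/(2\mu)$, cannot go below this minimum. Together with (5), this gives
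$$\|\nabla_y\Phi(x,y)-\nabla G(y)\|^2\le4\mu\big(\Phi(x,y)-G(y)\big)\le2\|\nabla_x\Phi(x,y)\|^2. \tag{9}$$

Put $r_j=\|y_j-y^\circ\|$ and $g_j=\|\nabla_x\Phi(x_j,y_j)\|$. We have $\|\bar x-x(y_j)\|\le D+r_j$, so six applications of (2) and (5) give
$$g_j\le\mu(D+r_j)/729+5e.$$
By (9), the update of $y_j$ is a gradient step on $G$ with gradient error at most $\sqrt2g_j+\tau$. Hence
$$r_{j+1}\le r_j/2+(D+r_j)/729+6e/\mu.$$
Starting from $r_0\le D$, induction gives $r_j\le2^{-j}D+D/100+13e/\mu$. In particular, $r_6\le D/30+13e/\mu$ and $g_6\le\mu D/300+6e$. Using (9) once more,
$$\|\nabla\Phi(x_6,y_6)\|\le3g_6+2\mu r_6\le\mu D/5+44e.$$
Since $K_\ell=44$, this is (3). ∎

### A.5 Proof of Lemma 6

Put $W_\ell=42M_\ell$. Give each rejected attempt at level $\ell$ the weight $W_\ell$.

We claim that a run at level $\ell$, finished or not, makes at most $W_\ell$ calls plus the total weight of the rejected attempts within it, at all levels. We use induction on $\ell$. By Lemma 5, an attempt spends at most $21M_\ell$ calls on its own probes. Apart from the weight of rejected attempts at lower levels, its runs at level $\ell-1$ cost at most $K_\ell W_{\ell-1}=21M_\ell$. At level 0 there are no such runs. So each attempt contributes at most $W_\ell$ beyond the lower-level weights. All attempts of the run except possibly the last are rejected, which proves the claim.

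It remains to bound the total weight. By Lemma 5, a rejected attempt either made a spoiled probe itself or used a run at the level below whose last check was spoiled. Charge the attempt to one such probe.

No probe is charged twice. A probe made by a rejected attempt can be charged only by that attempt. A probe made by an accepted attempt can be charged only by the attempt directly above it.

A probe charged from level $\ell\ge1$ has size at least $M_{\ell-1}\ge W_\ell/(84K)$. A probe charged from level 0 has size $M_0\ge W_0/(84K)$. In both cases it contains more than $\theta W_\ell/(84K)$ corrupted answers. Distinct probes use disjoint calls, so the total weight is at most $84KC/\theta$. ∎

### A.6 Proof of Theorem 7

For a state $(z,R)$ of Algorithm 2, define
$$D=\|z-z^*\|,\qquad P=\max\{R,\,9D^2/R\}.$$
Then $R\le\sqrt{PR}$ and $D\le\sqrt{PR}/3\le P/3$. Consider one completed round. Let $D'=\|z'-z^*\|$ and let $P^+$ be the potential after the round.

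Suppose the top-level run is sound. Its tolerance is $4\tau M=\alpha R/300$, so (2) and (5) give $D'\le D/3+R/100$.

- If $z'$ is adopted, then $D'\le(\frac19+\frac1{100})\sqrt{PR}\le\frac18\sqrt{PR}$. Hence $P^+=\max\{R/2,\,18D'^2/R\}\le P/2$.
- If it is not adopted, then $R<D+D'\le\frac43D+\frac R{100}$, so $9D^2/R>4R$. Hence $P=9D^2/R$ and $P^+=\max\{2R,\,P/2\}=P/2$.

Suppose the run is not sound.

- If $z'$ is adopted, then $D'\le D+R\le\frac43\sqrt{PR}$, so $P^+\le32P$.
- If it is not adopted, then $P^+\le2P$.

Assume that after $k$ calls, $j$ rounds are complete and $b$ of them were not sound. With $P_0$ the initial potential, the four cases give $P\le2^{-j+6b}P_0$.

Applying Lemma 6 to the completed rounds and the current one,
$$k\le(j+1)W+84KC_k/\theta.$$
Each unsound round contains more than $\theta M$ corruptions, so $b\le42C_k/(\theta W)$. Therefore
$$j-6b\ge\frac{k-\Gamma C_k}W-1.$$
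By smoothness,
$$f(z_k)-f(z^*)\le\frac{\beta P^2}{18}\le\beta P_0^2\cdot4^{-(k-\Gamma C_k)/W}.$$
Finally, $\beta P_0^2=\xi_0$, and the bounds on $W$ and $\Gamma$ follow from (4). ∎

### A.7 Proof of Corollary 8

By Theorem 7, the error is at most $\epsilon$ whenever
$$k\ge c^LN+c\,\kappa^{1/(2L)}C_k.$$

For (a), take $L=\lceil\sqrt{\log_22\kappa}\rceil$. Both coefficients are then $2^{O(\sqrt{\log2\kappa})}$.

For (b), take $L=\lceil1/(2\delta)\rceil$. Each of the two terms is then at most $k/2$.

For (c), take $L=\max\{1,\lceil\delta\log_c\kappa\rceil\}$. Then $c^L\le c\kappa^\delta$ and $\kappa^{1/(2L)}\le c^{1/(2\delta)}$, so again each term is at most $k/2$. ∎

### A.8 Proof of Proposition 9

Translate so that $z_0=0$. It suffices to bound $k$ below by a constant multiple of each term separately.

*The term $\sqrt\kappa$.* A deterministic method using values and gradients needs $\Omega(\sqrt\kappa)$ calls to minimize an $\alpha$-strongly convex, $\beta$-smooth function $h$ to error a small constant times $\alpha R_0^2$, if the dimension is at least a large constant times $\sqrt\kappa$ (Nemirovski & Yudin, 1983). Apply this to $f=h(x)+\frac\alpha2\|y\|^2$.

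*The term in $n_y$.* Corollary 2.4 of Dorn et al. (2026) concerns $\alpha$-strongly convex, $\beta_y$-smooth functions $h$ on $\mathbb R^{n_y}$ whose minimizer has norm at most $R_0$. For $\epsilon\le\alpha R_0^2/32$, it shows that at least $n_y\min\{n_y,\sqrt{\kappa_y}\}/4096$ exact values are needed. Apply this to $f=\frac\alpha2\|x\|^2+h(y)$, whose $x$-gradients reveal nothing about $h$.

*The term $C$.* Fix a unit vector $v$ and let $f_\pm(z)=\frac\alpha2\|z\mp R_0v\|^2$. Suppose $k\le2C$. Answer the first $C$ calls according to $f_+$ and the rest according to $f_-$. The transcript is consistent with either function under at most $C$ corruptions. Every output has error at least $\alpha R_0^2/2>\epsilon$ for one of them. Hence $k>2C$. ∎
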